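# Short-Message Relaying and the Approximate Capacity of Two-Sided Distributed MIMO

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source feeds $K$ transmit relays over rate-limited links. These reach $L$ receive relays over a fixed, known, real Gaussian channel of rank $d$, and the receive relays report to a sink over rate-limited links. Every relay has one antenna. For $d=1$, short-message encoding with decode-forward (DF) at the transmit relays, and a mixture of DF and quantize-forward (QF) at the receive relays, is shown to be within 6.4 bits of capacity for all $K$, $L$, gains and link rates. Using only decoding or only Gaussian QF at the receive relays can lose an unbounded amount. For every $d$, the capacity equals an attenuated cut-set value $\bar C$ up to $O(d\log(2+\bar C/d))$, uniformly in $K$ and $L$, and this error order is tight for $\bar C$. The converses allow arbitrary relay processing.

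## I. Introduction

A cluster of relays can imitate an antenna array. Relays near the source can learn its data and beamform, while relays near the sink can pool compressed observations [2]. Kramer and Hou [1] argued for short messages because they keep both options open. With short messages, QF retains the rates of noisy network coding [3], [4], and relays with good channels remain free to use DF. Rates for such mixed strategies were developed in [5], [6]. We ask how close they come to capacity when there is a large cluster at *each* end. A symmetric version of this model, with restricted relays, was studied in [7].

The known approximations deteriorate as the clusters grow. The general gaps of [3], [4], [8] are linear in the number of relays, and coarse quantization gives logarithmic gaps for several networks [9], [10]. With a cluster of $L$ relays at only one end, [11] obtains gaps of order $\log L$ per user. A constant gap is known for the fully symmetric diamond network [12], and exact results are known for certain networks whose relays do not know the codebooks [13], [14]. One obstacle is the cut-set bound, which credits a relay with a full antenna however slow its link is. Sharper converses for single relays and diamond networks appear in [15]–[19].

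We prove two results for arbitrary gains and link rates.

- For every rank $d$, Gaussian QF is within $4d+1.5\,d\log(2+\bar C/d)$ nats of capacity (Theorem 1). Here $\bar C$ is a cut-set value in which each relay's power gain is multiplied by the smaller of one and its link rate.
- For rank one, which models a keyhole channel or a single path between distant clusters, short-message DF and QF together are within $4.4$ nats of capacity (Theorem 2). Gaussian QF alone can lose $(\frac14-o(1))\log K$ nats on such channels.

The proof of Theorem 2 takes an arbitrary code and converts it into a short-message code of nearly the same rate. It borrows the transport argument of Bai, Wu and Özgür [16], auxiliary receivers [17], and the entropy power method of Bergmans [22]. The use of superposition codes to match a mutual information curve is related to [23].

## II. Model and Terminology

Logarithms are natural. We write $[K]=\{1,\dots,K\}$, $\log^+x=\max(0,\log x)$, and $c(A)=\sum_{j\in A}c_j$ for any numbers $c_j$.

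A code of length $n$ consists of deterministic maps. The source sends transmit relay $j\in[K]$ one of at most $e^{nC_j}$ indices. The relay maps its index to $X_j\in\mathbb R^n$ with $\mathbb E\|X_j\|^2\le n$. Receive relay $k\in[L]$ observes

$$Y_k=\sum_j H_{kj}X_j+Z_k=H_kX+Z_k, \tag{1}$$

where all noise entries are independent and standard Gaussian. It sends the sink a function $W_k$ of $Y_k$ that has at most $e^{nD_k}$ values. The link rates $C_j,D_k$ are positive and finite. Every node knows the codebooks and the matrix $H$, whose rank is $d\ge1$. The capacity $C^\star$ is defined with a uniform message and vanishing average error probability.

A *cut* is a pair $(A,T)$, where $A\subseteq[K]$ and $T\subseteq[L]$ are the relays on the sink's side. Let

$$\gamma_j=\min(1,C_j),\qquad \delta_k=\min(1,D_k),\qquad \tilde H_{kj}=\sqrt{\delta_k\gamma_j}\,H_{kj}.$$

Let $\tilde H_T$ consist of the rows in $T$, and define

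$$\mu(A,T)=\max_\Sigma\tfrac12\log\det\bigl(I+\tilde H_T\Sigma\tilde H_T^{\mathsf T}\bigr). \tag{2}$$

The maximum is over $\Sigma\succeq0$ with $\Sigma_{jj}\le1$ for all $j$ and $\Sigma_{jj}=0$ for $j\in A$. The *attenuated cut-set value* is

$$\bar C=\min_{A,T}\,\bigl[C(A)+\mu(A,T)+D(T^c)\bigr]. \tag{3}$$

## III. Two Strategies

Both strategies treat a block of $n$ channel uses as one symbol of an outer code. The outer code maps the long message to one short index $M$ per block, much like the hashing suggested in [1].

**Lemma 1** (QF bound). *Let $Q$ be a time-sharing variable and let $M$ be finite-valued. Let $X_j$ be a function of $(M,Q)$ that has at most $e^{nC_j}$ values for each $Q$ and satisfies $\mathbb E\|X_j\|^2\le n$. Generate $\hat Y_k$ from $(Y_k,Q)$, independently over $k$. Then*

$$nC^\star\ge\min_T\Bigl[I(M;\hat Y_T|Q)+\sum_{k\notin T}\bigl(nD_k-I(Y_k;\hat Y_k|MQ)\bigr)\Bigr]. \tag{4}$$

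The source can dictate $X$ in every block, so this is [4, Thm. 1] for parallel relays; see also [11, Prop. 1]. We use its standard extension to input costs and continuous outputs [25]. The variable $Q$ may be continuous, since by Carathéodory's theorem a finite $Q$ reproduces the finitely many averages involved.

The next lemma is a form of Marton coding, which was applied to transmit clusters in [8], [19].

**Lemma 2.** *Let $V=(V_\ell)$ be zero-mean Gaussian with a covariance $\Sigma\succ0$ of unit diagonal, and let $\rho_\ell>0$. There are random codebooks $Q$ of sizes $\lfloor e^{n\rho_\ell}\rfloor$, and indices $M=(M_\ell)$, such that the selected codewords form $n$ independent copies of $V$. Moreover, for every channel $Y=FV+Z$ with standard Gaussian noise,*

$$\tfrac1nI(M;Y^n|Q)\ge\min_E\bigl[\rho(E)+\tfrac12\log\det\Sigma_{EE}+I(V;Y|V_E)\bigr]-o(1). \tag{5}$$

*For $\Sigma=I$ these are ordinary random codebooks with independent uniform messages.*

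*Proof.* Draw $V^n$ and an independent uniform $M$. Put $V_\ell^n$ in position $M_\ell$ of codebook $\ell$, and fill all other positions with independent standard Gaussian words. Let $\lambda_E(v)=p(v_E)/\prod_{\ell\in E}p(v_\ell)$ for length-$n$ words, and write $\lambda$ when $E$ is the full set.

Relative to uniform indices and independent codebooks, $(M,Q)$ has density $\lambda(V^n)$. Hence $I(M;Q)\le-\frac n2\log\det\Sigma$, and

$$H(M|Q)\ge n\sum_\ell\rho_\ell+\tfrac n2\log\det\Sigma-O(1).$$

Given $(Q,Y^n)$, the probability of $m$ is proportional to $\lambda(v(m))\,p(Y^n|v(m))$. If $m$ agrees with $M$ exactly on $E$, this weight has mean $\lambda_E(V^n)p(Y^n|V_E^n)$ given $(M,V^n,Y^n)$. Jensen's inequality gives

$$H(M|QY^n)\le\mathbb E\log\sum_Ee^{n\rho(E^c)}\frac{\lambda_E(V^n)\,p(Y^n|V_E^n)}{\lambda(V^n)\,p(Y^n|V^n)}.$$

The logarithm of each summand is a sum of $n$ i.i.d. terms of finite variance. The right side is therefore at most the largest of their means plus $O(\sqrt n)$. Subtracting the two entropy bounds gives (5). ∎

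Both strategies use the Gaussian quantizers

$$\tilde Y_k=\sqrt{b_k}\,Y_k+\sqrt{1-b_k}\,Z_k',\qquad r_k=-\tfrac12\log(1-b_k), \tag{6}$$

where $0\le b_k<1$ and $Z_k'$ is fresh standard Gaussian noise. Thus $I(Y_k;\tilde Y_k|MQ)=nr_k$.

### Gaussian QF

Apply Lemma 2 with $V_j=X_j$ and $\rho_j=C_j$, and take $\hat Y_k=\tilde Y_k$. Lemma 1 shows that $R_Q=\sup_{\Sigma,b}\min_{A,T}f(A,T)$ is achievable, where, for single letters with $X\sim\mathcal N(0,\Sigma)$,

$$f(A,T)=C(A)+\tfrac12\log\det\Sigma_{AA}+I(X;\tilde Y_T|X_A)+\sum_{k\notin T}(D_k-r_k). \tag{7}$$

### Short-Message DF and QF

Let $d=1$, so that $H_{kj}=g_kh_j$. After changing signs and deleting useless relays, all gains are positive. Put

$$P_j=h_j^2,\qquad s_k=g_k^2,\qquad S=\sum_jh_jX_j,\qquad J_T=\sum_{k\in T}b_ks_k.$$

*Code Construction:* There are finitely many short messages. Message $\ell$ has rate $\rho_\ell>0$ and its own standard Gaussian codebook. Its selected codeword is $V_\ell$.

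*Source:* Message $\ell$ is given to a set $B_\ell$ of transmit relays.

*Transmit Relays:* Relay $j$ sends $X_j=h_j^{-1}\sum_{\ell:j\in B_\ell}\sqrt{\pi_{j\ell}}\,V_\ell$. We require

$$\sum_{\ell:j\in B_\ell}\rho_\ell\le C_j,\qquad \sum_{\ell:j\in B_\ell}\pi_{j\ell}\le P_j. \tag{8}$$

Message $\ell$ appears in $S$ with power $\Delta_\ell=\bigl(\sum_{j\in B_\ell}\sqrt{\pi_{j\ell}}\bigr)^2$.

*Receive Relays:* Relay $k$ decodes a set $E_k$ of messages that satisfies the multi-access conditions

$$\rho(E)\le\tfrac12\log\Bigl(1+\frac{s_k\Delta(E)}{1+s_k\Delta(E_k^c)}\Bigr)\quad\text{for all }E\subseteq E_k. \tag{9}$$

Its description $\hat Y_k$ consists of its decisions and $\tilde Y_k$.

*Sink Terminal:* The sink decodes the outer code of Lemma 1.

*Analysis:* After an arbitrarily small reduction of the rates, the relays' decisions are reliable. By Fano's inequality, replacing them by the true messages changes (4) by $o(n)$. Let $E_T=\bigcup_{k\in T}E_k$, and apply Lemma 2 with $\Sigma=I$ to the messages outside $E_T$. We achieve

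$$R_{DQ}=\sup\ \min_T\min_{E\supseteq E_T}\Bigl[\rho(E)+\tfrac12\log\bigl(1+J_T\Delta(E^c)\bigr)+\sum_{k\notin T}(D_k-r_k)\Bigr], \tag{10}$$

where the supremum is over all parameters satisfying (8) and (9). Layered decoding followed by quantization was proposed for a single transmitter in [13].

## IV. Two Converse Lemmas

We first recall the Knothe–Rosenblatt coupling, as used in [16], [20]. Let $V$ be a random vector with finite second moments, let $Q$ be finite-valued, and let $h(V|Q)$ be finite. Apply to $V_i$ its conditional distribution function given $(V^{i-1},Q)$, followed by the Gaussian quantile function. The result $G_i$ is standard Gaussian and independent of $(V^{i-1},Q)$. Hence $G$ is a standard Gaussian vector independent of $Q$.

Talagrand's inequality [20] states that the monotone coupling of a real variable $V'$ with a standard Gaussian $G'$ satisfies $\mathbb E(V'-G')^2\le2D(P_{V'}\|P_{G'})$. Apply it conditionally to $cV_i$, average, and optimize over $c>0$. This gives

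$$\log\mathbb E[V_iG_i]\ge h(V_i|V^{i-1}Q)-\tfrac12\log2\pi e. \tag{11}$$

The first lemma limits what a receive relay can add to a better receiver. It is the argument of [16] with unequal noise variances.

**Lemma 3.** *Let $S\in\mathbb R^n$ be finite-valued, $Y=S+Z$ and $U=S+\sqrt a\,N$. Here $Z$ and $N$ are standard Gaussian, and $S,Z,N$ are independent. Let $W$ be a finite-valued function of $Y$ with $H(W|S)=nr$. Then $I(S;W|U)\le na/2$, and for $a\le\frac12$ also*

$$I(S;W|U)\le2nar. \tag{12}$$

*Proof.* The first bound follows from $I(S;Y|U)\le h(Y-U)-h(Z)$.

For the second, construct $G$ from $V=Z$ and $Q=(S,W)$. Since $h(Z|SW)=h(Z)-nr$, (11) gives $\mathbb E\langle Z,G\rangle\ge ne^{-r}\ge n(1-r)$. Replace $N$ by $\sqrt a\,G+\sqrt{1-a}\,G'$, where $G'$ is fresh standard Gaussian noise. This preserves the law of $(S,W,U)$, and $I(Z;N|SW)=-\frac n2\log(1-a)$. Therefore

$$
\begin{aligned}
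H(W|U)&=h(Y|U)-h(Y|UW)\\
&\le h(Z-\sqrt a\,N)-h(Z|NSW)\\
&\le\tfrac n2\log\frac{1-a+2ar}{1-a}+nr.
\end{aligned}
$$

Subtracting $H(W|S)$ leaves at most $nar/(1-a)$. ∎

The second lemma says that a transmit relay contributes coherent amplitude only insofar as its signal is informative about the sum.

**Lemma 4.** *Let $X$ be finite-valued with $\mathbb E\|X_j\|^2\le n$. Let $U=FX+N$, where $F$ is a $p\times K$ matrix and $N$ is independent standard Gaussian noise. For every $A\subseteq[K]$ there is a $K\times p$ matrix $\Lambda$ whose rows in $A$ vanish and for which*

$$\tfrac1nI(X;U|X_A)\le\sum_i\log\bigl(1+\sigma_i(F\Lambda)\bigr),\qquad \|\Lambda_j\|^2\le\min\bigl(1,\tfrac2nI(X_j;UX_A)\bigr). \tag{13}$$

*Here the $\sigma_i$ are singular values.*

*Proof.* List the entries of $U$ by time and then by row, and construct $G$ with $Q=X_A$. Regard $U$ and $G$ as $p\times n$ arrays. The matrix $\Gamma=\frac1n\mathbb E[UG^{\mathsf T}]$ is lower triangular. By (11) and concavity of the logarithm, $\log\det\Gamma\ge\frac1nI(X;U|X_A)$.

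Put $\Lambda=\frac1n\mathbb E[XG^{\mathsf T}]$. The matrix $\Gamma-F\Lambda=\frac1n\mathbb E[NG^{\mathsf T}]$ has operator norm at most one. Hence $\sigma_i(\Gamma)\le1+\sigma_i(F\Lambda)$, which gives the first bound. The rows in $A$ vanish because $G$ is independent of $X_A$.

For a unit vector $v$, the sequence $v^{\mathsf T}G$ is standard Gaussian. A law with mean $m$ has divergence at least $\|m\|^2/2$ from the standard Gaussian law. Thus

$$\mathbb E\bigl\|\mathbb E[v^{\mathsf T}G\,|X_j]\bigr\|^2\le\min\bigl(n,2I(X_j;G)\bigr).$$

Since $G$ is a function of $(U,X_A)$, Cauchy–Schwarz gives the second bound. ∎

## V. Quantization Almost Suffices

**Theorem 1.** *Every network of Section II satisfies*

$$\bar C-d\bigl[2.4+1.5\log(2+\bar C/d)\bigr]\le R_Q\le C^\star\le\bar C+1.6\,d. \tag{14}$$

*Converse:* Fix a code and a cut $(A,T)$. Let $F$ have the rows $2\sqrt{\delta_k}H_k$, $k\in T$, and let $U=FX+N$ with fresh standard noise. The $W_k$ are independent given $X$, so

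$$I(X;W_{[L]})\le nC(A)+nD(T^c)+I(X;U|X_A)+\sum_{k\in T}I(X;W_k|U). \tag{15}$$

Let $\Omega$ be the orthogonal projection onto the column space of $F$. After scaling, row $k$ of $\Omega U$ is $H_kX$ plus noise of variance $a_k=\Omega_{kk}/(4\delta_k)$. Conditioning on this row alone cannot decrease $I(X;W_k|U)$. We claim that

$$I(X;W_k|U)\le2n\delta_ka_k.$$

If $D_k\ge1$, use the first bound of Lemma 3. If $D_k<1$, use (12) when $a_k\le\frac12$, and use $H(W_k)\le nD_k$ otherwise. Since $\operatorname{tr}\Omega\le d$, the sum in (15) is at most $nd/2$.

In Lemma 4 we have $\|\Lambda_j\|^2\le2\gamma_j$. Hence $F\Lambda=\sqrt8\,\tilde H_T\Lambda'$, where $\Lambda'\Lambda'^{\mathsf T}$ is feasible in (2). At most $d$ singular values are nonzero, and $1+\sqrt8\,\sigma\le3\sqrt{1+\sigma^2}$. Thus

$$\tfrac1nI(X;U|X_A)\le\mu(A,T)+d\log3.$$

Fano's inequality and $\frac12+\log3<1.6$ prove the upper bound.

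*Achievability:* Let $\zeta=2+\bar C/d$ and $b_k=\delta_k/\zeta$, so that $r_k\le D_k/\zeta$. Restrict $\Sigma$ to the compact convex set with unit diagonal and $\Sigma\succeq I/2$.

The middle two terms of (7) add up to $\frac12\log\det\operatorname{Cov}(X_A,\tilde Y_T)$. So $f$ is concave in $\Sigma$ and submodular in $(A,T)$. By the minimax theorem, $\max_\Sigma\min_{A,T}f$ is the minimum of $\max_\Sigma\mathbb Ef$ over distributions on cuts.

Among distributions on sets with given membership probabilities, the one supported on a chain minimizes the mean of every submodular function [24]. It thus suffices to fix a chain of cuts, along which $A$ and $T$ both grow, and to find one $\Sigma$ that is good for the whole chain.

Consider the cuts of the chain with $C(A)+D(T^c)<\bar C$. The quantity $C(A)-D(T^c)$ increases along the chain. Divide these cuts into at most $2\zeta$ consecutive groups, in each of which it varies by at most $d$. Let $A_i$ be the largest $A$ in group $i$, and let $T_i$ be the smallest $T$. Every cut in the group satisfies

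$$C(A)+D(T^c)\ge C(A_i)+D(T_i^c)-d\ge\bar C-\mu(A_i,T_i)-d. \tag{16}$$

Let $\Sigma^{(i)}$ attain $\mu(A_i,T_i)$, and take independent vectors $X^{(i)}\sim\mathcal N(0,\Sigma^{(i)})$. Put

$$X_j=\sqrt{\frac{\gamma_j}{2\zeta^2}}\sum_iX_j^{(i)}+X_j',$$

where the independent Gaussian variables $X'_j$ bring the variances to one. Then $\operatorname{Var}X'_j\ge1-\gamma_j/\zeta\ge\frac12$, and so $\frac12\log\det\Sigma_{AA}\ge-C(A)/\zeta$.

Cuts outside the groups have $f\ge(1-1/\zeta)\bar C\ge\bar C-d$. For a cut in group $i$, the vector $X^{(i)}$ vanishes on $A$, and $T\supseteq T_i$. Since $H$ has rank $d$,

$$I(X;\tilde Y_T|X_A)\ge\mu(A_i,T_i)-\tfrac d2\log(2\zeta^3).$$

Together with (16), this gives $f\ge\bar C-2d-\frac d2\log(2\zeta^3)$, which proves (14). ∎

## VI. Decoding Gives a Constant Gap at Rank One

**Theorem 2.** *If $H$ has rank one, then*

$$R_{DQ}\le C^\star\le R_{DQ}+4.4\text{ nats}.$$

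*This remains true if (10) is restricted to at most $(L+1)2^K$ short messages.*

Fix an arbitrary code. Define

$$I_T=\tfrac1nI(S;W_T),\qquad r_k=\tfrac1nH(W_k|S),\qquad R_0=I_{[L]}.$$

By Fano's inequality, it suffices to show that $R_{DQ}\ge R_0-4.4$. We choose $b_k=1-e^{-2r_k}$, so that each quantizer spends as much rate on noise as the given relay does. Conditional independence of the $W_k$ gives

$$R_0\le I_T+\sum_{k\notin T}(D_k-r_k)\quad\text{for all }T. \tag{17}$$

### The Information Curve

Let $U_t=S+N/\sqrt t$ with fresh standard noise, and define

$$\varphi(t)=\tfrac1nI(S;U_t),\qquad \Phi(t)=e^{2\varphi(t)},\qquad \eta_T(t)=\tfrac1nI(S;W_T|U_t).$$

Costa's theorem [21] states that $\exp\bigl(\frac2nh(S+\sqrt vN)\bigr)$ is concave in $v>0$. Up to a constant factor, $\Phi(t)$ is $t$ times this function at $v=1/t$. So $\Phi$ is concave and nondecreasing, with $\Phi(0)=1$. In particular, $\Phi(t)/t$ decreases.

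Let $\varphi_T(t)=\frac1nI(S;U_t|W_T)=\varphi(t)-I_T+\eta_T(t)$. The conditional entropy power inequality [25] gives $2e^{2\varphi_T(t)}\ge e^{2\varphi_T(2t)}+1$. Since $\eta_T(2t)\ge0$, we obtain

$$e^{2I_T}\le2\Phi(t)\,e^{2\eta_T(t)}-\Phi(2t). \tag{18}$$

Let $s_T=\max_{k\in T}s_k$. For $t\ge2s_T$, conditional independence and Lemma 3 give

$$\eta_T(t)\le\sum_{k\in T}\frac{s_k}t\min\bigl(2r_k,\tfrac12\bigr)\le\frac{4J_T}{3t}. \tag{19}$$

### A Matching Power Profile

Put $t_0=0$, $t_1=4\min_ks_k$, and $t_{i+1}=2t_i$ for $i\ge1$. Stop at some $t_m>4\sum_ks_k$. For $i<m$, write the line that meets $\Phi$ at $t_i$ and $t_{i+1}$ as $e^{2x_i}(1+p_it)$. Set $x_m=\varphi(t_m)$ and $p_m=0$. Concavity gives $0=x_0\le x_1\le\dots\le x_m$.

For $x\in[x_{i-1},x_i]$ define

$$p(x)=\frac{\Phi(t_i)e^{-2x}-1}{t_i},\qquad q(x)=-p'(x)=\frac{2\Phi(t_i)e^{-2x}}{t_i}. \tag{20}$$

Then $p$ is continuous with $p(x_i)=p_i$, and $q$ is positive and decreasing. The values of $q$ at the breakpoints do not matter. We regard $[0,x_m]$ as a supply of message rate, and we will send the part $dx$ with power $4q(x)\,dx$.

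Since $2/q(x)=t_ie^{2x}/\Phi(t_i)\le t_i$ and $\Phi(t)/t$ decreases, we have

$$x\le\varphi\bigl(2/q(x)\bigr). \tag{21}$$

Next let $\Psi_t(x)=x+\frac12\log(1+tp(x))$. On $[x_{i-1},x_i]$ we have

$$e^{2\Psi_t(x)}=(1-t/t_i)\,e^{2x}+(t/t_i)\,\Phi(t_i).$$

Let $\xi(t)=x_i$, where $i$ is the largest index with $t_i\le t$. Then $\Psi_t$ is nonincreasing to the left of $\xi(t)$ and nondecreasing to its right.

For nonempty $T$, let $i$ be the largest index with $t_i\le4\max(s_T,J_T)$. Then $1\le i<m$ and $t_i>2\max(s_T,J_T)$. By (19), convexity of the exponential and $e^{4/3}<4$, we have $e^{2\eta_T(t_i)}\le1+6J_T/t_i$. Also $2\Phi(t_i)-\Phi(2t_i)=e^{2x_i}$. Hence (18) gives

$$e^{2I_T}\le e^{2x_i}\Bigl[1+\frac{12J_T}{t_i}(1+p_it_i)\Bigr]\le7e^{2x_i}(1+4J_Tp_i).$$

The point $x_i$ minimizes $\Psi_{4J_T}$ on $[\xi(4s_T),x_m]$. Therefore

$$I_T\le\Psi_{4J_T}(x)+\tfrac12\log7\quad\text{for all }x\in[\xi(4s_T),x_m]. \tag{22}$$

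### The Short Messages

Choose measurable weights $w_B(x)\ge0$ for $B\subseteq[K]$, with $\sum_Bw_B(x)=1$. The fraction $w_B$ is given to the transmit relays in $B$. The fraction $w_\emptyset$ is discarded, and its total rate is $\kappa=\int w_\emptyset$.

Call $w$ *feasible* if there are numbers $\pi_{jB}\ge0$ such that, for all $j$ and all nonempty $B$,

$$\sum_{B\ni j}\int w_B\le C_j,\qquad\sum_{B\ni j}\pi_{jB}\le P_j,\qquad\Bigl(\sum_{j\in B}\sqrt{\pi_{jB}}\Bigr)^2\ge4\int w_Bq. \tag{23}$$

The points $\xi(4s_k)$ divide $[0,x_m]$ into at most $L+1$ intervals. For each interval and each nonempty $B$, form one short message with rate $\int w_B$ and power $4\int w_Bq$, where the integrals are over that interval. Omit messages of rate zero. If $w$ is feasible, then dividing the $\pi_{jB}$ in proportion to these powers, and scaling down any excess, satisfies (8).

Let relay $k$ decode the messages to the left of $\xi=\xi(4s_k)$. The other messages have total power at most $4p(\xi)$. As $q$ decreases, a set $E\subseteq E_k$ of total rate $\rho$ has power at least $4[p(\xi-\rho)-p(\xi)]$. The right side of (9) is thus at least

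$$\rho+\Psi_{4s_k}(\xi-\rho)-\Psi_{4s_k}(\xi)\ge\rho,$$

so (9) holds.

Now let $T\ne\emptyset$ and $E\supseteq E_T$, and put $x=\rho(E)+\kappa$. Then $x\ge\xi(4s_T)$. Also $\rho(E^c)=x_m-x$, so $\Delta(E^c)\ge4p(x)$. By (22),

$$\rho(E)+\tfrac12\log\bigl(1+J_T\Delta(E^c)\bigr)\ge\Psi_{4J_T}(x)-\kappa\ge I_T-\kappa-\tfrac12\log7.$$

Combine this with (17), which also covers $T=\emptyset$. Every feasible $w$ gives

$$R_{DQ}\ge R_0-\kappa-\tfrac12\log7. \tag{24}$$

### The Transmit Relays Can Carry the Messages

It remains to find a feasible $w$ with $\kappa\le3.4$. Minimizing $\kappa$ subject to (23) is a convex problem. Discarding everything satisfies the link and power constraints strictly, so Lagrange duality applies.

Give these constraints the prices $\alpha_j$ and $\beta_j$. By continuity it suffices to treat positive prices. Put $\nu_j=1/\beta_j$. By Cauchy–Schwarz, the least price at which a set $B$ produces power $y$ is $y/\nu(B)$. Define

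$$c(y)=\min_{B\ne\emptyset}\bigl[\alpha(B)+y/\nu(B)\bigr],\qquad \Pi=\sum_j\beta_jP_j.$$

It is enough to prove, for all positive prices, that

$$\int_0^{x_m}\min\bigl(1,c(4q(x))\bigr)\,dx\le\sum_j\alpha_jC_j+\Pi+3.39. \tag{25}$$

*1) The link prices.* Number the relays so that $\alpha_1\ge\dots\ge\alpha_K$. For the given code, put

$$A_u=\{j:\alpha_j>u\},\qquad\tau_j=\tfrac1nI(X_j;X^{j-1}),\qquad\Theta=\sum_j\alpha_j\tau_j.$$

The chain rule and $H(X_j)\le nC_j$ give

$$\sum_j\alpha_jC_j\ge\Theta+\int_0^1\tfrac1nH(X_{A_u})\,du. \tag{26}$$

Let $y_u=\max_B\,(u-\alpha(B))\,\nu(B)$, where the empty set is allowed. For $y>0$, we have $c(y)>u$ if and only if $y>y_u$. By (21), the left side of (25) is at most $\int_0^1\varphi(8/y_u)\,du$, where $\varphi(\infty)=H(S)/n$.

Put $\psi_u(t)=\frac1nI(S;U_t|X_{A_u})$, so that $\varphi(t)\le\frac1nH(X_{A_u})+\psi_u(t)$. In view of (26), it suffices to show that

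$$\int_0^1\psi_u(8/y_u)\,du\le\Theta+\Pi+3.39. \tag{27}$$

For $u<\alpha_K$ the integrand is zero. For $u>\alpha_K$ we have $y_u>0$.

*2) The coherent amplitude.* Suppose that $\psi_u(8/y_u)>1$, and choose $t<8/y_u$ with $\psi_u(t)=1$. Since $h(U_t|X_{A_u})$ is nonincreasing in $t$,

$$\psi_u(8/y_u)\le1+\tfrac12\log\frac8{ty_u}.$$

For $j\notin A_u$, put

$$\varepsilon_j=\tfrac1nI(X_j;U_t|X^{j-1}),\qquad z_j=\min(1,2\tau_j+2\varepsilon_j).$$

The set $A_u$ is an initial segment. Hence $\sum_{j\notin A_u}\varepsilon_j=1$ and $I(X_j;U_tX_{A_u})\le n(\tau_j+\varepsilon_j)$. Lemma 4 with $F=\sqrt t\,(h_1,\dots,h_K)$ gives $e-1\le\sqrt t\sum_{j\notin A_u}\sqrt{P_jz_j}$. As $\sqrt8/(e-1)<1.65$, we obtain

$$\psi_u(8/y_u)\le1+\log\Bigl(1.65\sum_{j\notin A_u}\sqrt{P_jz_j/y_u}\Bigr). \tag{28}$$

*3) Expensive and cheap links.* Split the sum in (28) into the sets

$$\mathcal E_u=\{j:u/4<\alpha_j\le u\},\qquad\mathcal C_u=\{j:\alpha_j\le u/4\}.$$

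By Cauchy–Schwarz, the first set contributes at most

$$\sqrt{\bigl(2+2\tau(\mathcal E_u)\bigr)P(A_u^c)/y_u}.$$

On the second set, $\sum\alpha_jz_j\le2\Theta+u/2$. So the numbers $z_j'=z_j/(2+8\Theta/u)$ lie in $[0,1]$ and satisfy $\sum\alpha_jz_j'\le u/4$.

Build $B\subseteq\mathcal C_u$ in decreasing order of $\nu_j/\alpha_j$, stopping when $\alpha(B)\ge u/4$ or when no relay is left. Then $\alpha(B)\le u/2$ and $\nu(B)\ge\sum\nu_jz_j'$. Since $y_u\ge u\,\nu(B)/2$ and $u\le1$,

$$\sum_{j\in\mathcal C_u}\nu_jz_j\le\frac{4(1+4\Theta)\,y_u}{u^2}.$$

By Cauchy–Schwarz, the second set therefore contributes at most $\frac2u\sqrt{\Pi(1+4\Theta)}$. Substituting both estimates into (28) gives

$$
\begin{aligned}
\psi_u(8/y_u)\le{}&1+\log\frac1u+\tfrac12\log^+\frac{P(A_u^c)}{y_u}\\
&+\log\Bigl[1.65\Bigl(\sqrt{2+2\tau(\mathcal E_u)}+2\sqrt{\Pi(1+4\Theta)}\Bigr)\Bigr].
\end{aligned}\tag{29}
$$

All terms on the right are nonnegative, so (29) also holds when its left side is at most one. For $u<\alpha_K$ we read the $\log^+$ term as zero.

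*4) The power prices.* We claim that

$$\int_0^1\log^+\frac{P(A_u^c)}{y_u}\,du\le\Pi. \tag{30}$$

The integrand is $\int\mathbf 1\{y_u<y\le P(A_u^c)\}\,dy/y$. Starting at zero, divide the $y$-axis into intervals of lengths $P_K,P_{K-1},\dots,P_1$, and let $y$ lie inside the interval of relay $j$.

The condition $y\le P(A_u^c)$ forces $u\ge\alpha_j$. The condition $y>y_u\ge(u-\alpha_j)/\beta_j$ forces $u<\alpha_j+\beta_jy$. The admissible $u$ thus have measure at most $\beta_jy$. The interval contributes at most $\beta_jP_j$, which proves (30).

*5) Integration.* Relay $j$ belongs to $\mathcal E_u$ only for $u\in[\alpha_j,4\alpha_j)$, so $\int_0^1\tau(\mathcal E_u)\,du\le3\Theta$. Integrate (29), using (30) and Jensen's inequality. The left side of (27) is at most

$$2+\tfrac12\Pi+\log1.65+\tfrac12\log(1+4\Theta)+\log\bigl(\sqrt2+2\sqrt\Pi\bigr).$$

We have $\log1.65<0.501$, and differentiation gives

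$$\tfrac12\log(1+4\Theta)\le\Theta+0.097,\qquad\log\bigl(\sqrt2+2\sqrt\Pi\bigr)\le\tfrac12\Pi+0.790.$$

The critical points are $\Theta=\frac14$ and $\Pi=\frac12$. This proves (27), and hence (25).

Thus a feasible $w$ with $\kappa\le3.4$ exists. Since $\frac12\log7<1$, (24) completes the proof of Theorem 2. ∎

## VII. Discussion

### Advantage of Short Messages: Decoding Saves an Unbounded Rate

Let $K=L$, $h_j=e^{-2j}$, $g_k=e^{2k+2}$, and let every link have rate one. Give each transmit relay its own message of rate one. Receive relay $k$ can decode messages $1,\dots,k$ successively, because each has a signal-to-interference-plus-noise ratio above $27>e^2-1$. It forwards message $k$, and so $C^\star=K$.

Now suppose that Gaussian QF achieves $K-\lambda$. The cut $(\emptyset,\emptyset)$ gives $\sum_kr_k\le\lambda$, so $\sum_kb_k\le2\lambda$. Let $v=\lfloor\frac14\log K\rfloor$, and consider the cuts $A=[k-v]$, $T=[k]$ for $v\le k\le K$. For any $\Sigma$,

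$$\operatorname{Var}(S|X_A)\,J_T\le1.34\,e^{4v}\sum_{i\le k}b_ie^{-4(k-i)}.$$

The right sides sum to at most $3\lambda K$, so one of them is at most $6\lambda$. For that cut, (7) gives $\lambda\ge v-\frac12\log(1+6\lambda)$. Hence

$$C^\star-R_Q\ge\bigl(\tfrac14-o(1)\bigr)\log K.$$

Fine quantizers fill the receive links with noise, while coarse quantizers hide the weaker transmitters. Decoding short messages avoids both losses.

### Advantage of Quantizing: Multi-Output Gain

Let $K=1$, $C_1=L$, $D_k=L^{-1/2}$, and let all gains equal one. The expression minimized in (3) is concave in $|T|$, which gives $\bar C=\frac12\log(1+\sqrt L)$. By Theorem 1, $C^\star=(\frac14+o(1))\log L$.

If all $b_k$ vanish in (10), the rate is at most $\frac12\log2$, because any one receive relay can decode whatever the others decode. So quantizing is also needed in Theorem 2.

The ordinary cut-set bound for this network is $\frac12\log(1+L)$. Neither theorem could therefore be proved by comparison with that bound.

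### The Logarithm in Theorem 1

Let $K=1$, $C_1=L$, $h_1=1$, $s_k=2^{k-1}$ and $D_k=D=\frac12\log2$. Considering the largest element of $T$ in (3) shows that $LD-1\le\bar C\le LD$.

Take any code with $R_0=LD-\lambda$. By (17), $\sum_kr_k\le\lambda$ and $I_{[k]}\ge kD-\lambda$. Put $\theta_k=2^{-k}\Phi(2^k)$ and $\eta_k=\eta_{[k]}(2^k)$. The $\theta_k$ decrease from $\theta_1\le\frac32$, and (19) gives $\sum_k\eta_k\le2\lambda$. By (18),

$$e^{-2\lambda}\le2(\theta_k-\theta_{k+1})+3(e^{2\eta_k}-1).$$

Some $k$ has $\theta_k-\theta_{k+1}+\eta_k\le(2+2\lambda)/L$. It follows that $\lambda\ge(\frac12-o(1))\log L$.

For $d$ parallel copies of this network, the values $\bar C$ add and the mutual information is subadditive. Hence $\bar C-C^\star$ can be as large as $(\frac12-o(1))\,d\log(\bar C/d)$.

### Higher Rank and Wireless Local Links

Theorem 1 implies that $C^\star/\bar C\to1$ whenever $\bar C/d\to\infty$, however fast the clusters grow. We have not obtained a gap that depends only on $d$ when $d\ge2$. The proof of Theorem 2 uses the fact that all receive relays observe the same scalar signal.

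We also assumed that each relay has its own link. If the relays share a wireless channel to the sink, their signals can be added in the air, and (17) no longer applies.

## VIII. Conclusion

For rank-one Gaussian channels between two clusters of rate-limited single-antenna relays, short-message DF and QF together are within 6.4 bits of capacity. The receive relays need both operations for this guarantee. For general rank, an attenuated cut-set value determines the capacity up to a term that depends only on the rank and on that value.
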